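\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\Var}{\operatorname{Var}}

\title{Bootstrap inference after multiple queries in arbitrary dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Markovic and Taylor proved that their bootstrap pivot is asymptotically uniform after randomized selection when the dimension and the number of queries are fixed and the parameter stays near the selection region. We remove these three restrictions. Suppose that, in some norm, the log selection probability has two bounded derivatives and the data have an exponential moment. Then the same pivot is valid in arbitrary dimension, conditionally on arbitrarily rare events. The queried statistics need not satisfy a CLT, and the covariance estimate inside the pivot need not be consistent. For a scalar mean, the one-sided pivot has the optimal Kolmogorov error $O(n^{-1/2})$.

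We also determine how many adaptively chosen log-concave queries this pivot withstands. It is valid for every outcome after $o(n^{1/4})$ queries, and for all but a vanishing fraction of outcomes after $o(n^{1/2})$ queries. Both thresholds are sharp. For the exponential mechanism, a reweighted bootstrap is valid for every outcome after $o(n^{1/2})$ queries, which no method can improve by more than a logarithmic factor. As an application, we obtain conditional inference after randomized forward stepwise regression with any number of predictors.
\end{abstract}

\section{Introduction}

Selective inference takes the outcome of a model selection procedure as given and works with the conditional law of the data \cite{FST,LSST}. Suppose that a randomized query looks at a sample $S\sim\F^n$ through a statistic $Y$, and returns the observed outcome with probability $q(Y)$. The conditional law $\F^*$ is then given by the selective likelihood ratio
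\begin{equation}\label{eq:LR}
\frac{d\F^*}{d\F^n}(S)=\frac{q(Y)}{\E q(Y)}.
\end{equation}
The aim is a function of the data and the target parameter that is nearly $\mathrm{Unif}[0,1]$ under $\F^*$, for all $\F$ in a nonparametric class.

Tian and Taylor \cite{TT18} constructed such a pivot from the Gaussian limit of $Y$. Markovic and Taylor \cite{MT} replaced the Gaussian law of the target statistic by its bootstrap law. Their main theorem, \emph{Bootstrap after selection}, shows that the resulting pivot is asymptotically uniform. It concerns a fixed dimension, hence a bounded number of queries, and it assumes a selective CLT and a consistent covariance estimate. It also assumes local alternatives, which keep the selection event from being rare.

Later work has concentrated on rare events. Panigrahi \cite{Pan} allows the selection probability to vanish at controlled rates under Gaussian randomization. The work closest to ours is that of Bakshi and Panigrahi \cite{BP} and Bakshi, Gao, Gao and Panigrahi \cite{BGGP}. They prove that Gaussian pivots are valid after selection by the exponential mechanism, with no restriction on the selection probability. Their setting has a fixed number of candidates and a joint Gaussian limit for all the queried statistics. The coverage theorem for score thinning \cite{PPW} is also in fixed dimension. Without randomization, \cite{TT17} allows some growth of the dimension, while \cite{TRTW} shows that the truncated Gaussian pivot can fail when the growth is fast. Methods based on algorithmic stability \cite{DFH,ZJ} handle many adaptive queries, but their guarantees are conservative and are averaged over outcomes. We know of no earlier theorem that makes a full-data nonparametric pivot asymptotically exact, conditionally on the outcome, with no restriction on the dimension.

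\subsection{Contributions of this paper}

Our results on the pivot of \cite{MT} are the following.
\begin{enumerate}[leftmargin=*,label=(T\arabic*)]
\item \textbf{Any dimension, any selection event.} The pivot is asymptotically uniform under conditions that involve neither the dimension of $Y$ nor the selection probability (Theorem \ref{thm:main}). A bound on the second derivative of $\log q$ is essential: Laplace noise can fail where logistic noise succeeds (Proposition \ref{prop:hist}).
\item \textbf{A Berry--Esseen bound.} For a scalar mean, the one-sided pivot has conditional error $O(n^{-1/2})$ with a dimension-free constant. This includes the effects of resampling and of estimating the covariance (Theorem \ref{thm:rate}).
\item \textbf{The number of queries.} After $K$ adaptive log-concave queries the error is $O(K^2/\sqrt n)$ for every outcome. On average over outcomes it is $O(K/\sqrt n)$, with an extra logarithm for Efron's bootstrap (Theorem \ref{thm:views}). The resulting thresholds for $K$ are sharp (Theorem \ref{thm:sharp}).
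\end{enumerate}
We give two applications.
\begin{enumerate}[leftmargin=*,label=(A\arabic*)]
\item \textbf{A reweighted bootstrap.} For the exponential mechanism, a modified pivot has error $O(K/\sqrt n)$ for every outcome (Theorem \ref{thm:reweight}).
\item \textbf{Forward stepwise.} We obtain inference for the selected regression coefficients with arbitrarily many predictors (Corollary \ref{cor:fs}).
\end{enumerate}

The proofs make no Gaussian approximation to $Y$. Deleting one observation moves $Y$ slightly. If these moves are weighted by the centered target values and summed, the result is essentially the \emph{sample} covariance between the queries and the target. This is the direction along which the bootstrap pivot integrates, so the population covariance is never needed.

The deletion identity behind this observation is classical \cite{Stein,Hoef}, and it also underlies the link between stability and generalization \cite{BE}. The recursive treatment of the Kolmogorov distance is standard in Stein's method \cite{Bolt}. The martingale gain over adaptive queries is modeled on advanced composition in differential privacy \cite{DRV}.

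\subsection{Outline}

Section \ref{sec:simple} presents an example and Section \ref{sec:setup} the general setup. Section \ref{sec:cons} compares the laws before and after selection. The bootstrap theorems are in Section \ref{sec:boot}, and multiple views are treated in Section \ref{sec:views}. All proofs are in the supplement.

\section{Simple example: inference for a mean after viewing a randomized histogram}\label{sec:simple}

Let $S_1,\dots,S_n$ be i.i.d.\ on $\{1,\dots,d\}$, and let $Y_j=n^{-1/2}\#\{i:S_i=j\}$. An analyst adds noise $\omega\in\R^d$ and learns that $Y+\omega\in H$, so $q(y)=\mathbb P\{y+\omega\in H\}$. She then wants inference for $\theta=\E\chi(S_1)$, where $|\chi|\le1$ and $\Var\chi(S_1)$ is bounded below.

Put $T=n^{-1/2}\sum_i(\chi(S_i)-\theta)$. Let $V$ be the sample variance of the $\chi(S_i)$, and let $B\in\R^d$ hold their sample covariances with the $d$ cell indicators. Write $T^*$ for the centered bootstrap version of $T$, and $\widehat\E$ for bootstrap expectation. The pivot of \cite{MT} is
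\begin{equation}\label{eq:pivot}
\PP^B=\frac{\widehat\E\big[r(T^*)\,\mathbb I\{|T^*|\ge|T|\}\big]}{\widehat\E\,r(T^*)},
\qquad r(t)=q\big(Y+BV^{-1}(t-T)\big).
\end{equation}

Take $\F$ uniform, $d=2n^3$ and $\chi(j)=(-1)^j$. Nearly every cell is empty, so $Y$ is far from Gaussian. The vector $B$ vanishes on the empty cells, whereas the true covariances are all $\pm1/d$. The usual justification of \eqref{eq:pivot} is therefore unavailable. Whether the pivot works turns out to depend on the smoothness of the noise.

\begin{proposition}[Logistic and Laplace randomization]\label{prop:hist}
Use Efron's bootstrap or the wild bootstrap with Gaussian weights.
\begin{enumerate}[label=(\alph*)]
\item If the $\omega_j$ are independent standard logistic, then $\PP^B\Rightarrow\mathrm{Unif}[0,1]$ under $\F^*$. This holds along every sequence of dimensions, distributions and Borel sets $H$ of positive measure.
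\item If the $\omega_j$ are independent standard Laplace, the conclusion fails for a sequence of rectangles $H$.
\end{enumerate}
\end{proposition}

\section{General setup}\label{sec:setup}

Let $S_1,\dots,S_n$ be i.i.d.\ from $\F$. The queries use features $\xi_i=\xi(S_i)\in\R^d$, and $\R^d$ carries an arbitrary norm $\|\cdot\|$. Linear maps carry the induced norms, and $|\cdot|$ is the Euclidean norm. The target is $\theta=\E\chi(S_1)\in\R^a$. With $\psi_i=\chi(S_i)-\theta$, set
\[
Y=\frac1{\sqrt n}\sum_i\xi_i,\quad T=\frac1{\sqrt n}\sum_i\psi_i,\quad
V=\frac1n\sum_i(\psi_i-\bar\psi)(\psi_i-\bar\psi)^\top,\quad
B=\frac1n\sum_i(\xi_i-\bar\xi)(\psi_i-\bar\psi)^\top .
\]
Given $q:\R^d\to(0,1]$, define $\F^*$ by \eqref{eq:LR}, with expectation $\E^*$, and define $r$ and $\PP^B$ by \eqref{eq:pivot}. Pivots are set to zero when $V$ is singular. The target dimension $a$ is fixed. The dimension $d$, the norm, $\F$, $\xi$, $\chi$ and $q$ may all depend on $n$. The error of a pivot $\PP$ is
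\[
\Delta(\PP)=\sup_{u\in[0,1]}\big|\F^*\{\PP\le u\}-u\big|.
\]
We use the following assumptions.

\begin{itemize}[leftmargin=*]
\item Nondegeneracy and an exponential moment. With $b_i=b(S_i)=1+|\psi_i|+\|\xi_i-\E\xi_1\|$,
\begin{equation}\label{MGF}\tag{MGF}
\Var\psi_1\succeq I_a,\qquad \E e^{b_1/\kappa}\le2 .
\end{equation}
The pivots do not change when $\chi$ is multiplied by a positive constant, so any fixed lower bound on the variance would do.

\item Smoothness. The function $\ell=\log q$ is $C^2$ and, for some $L\ge1$ and all $y,v,v'$,
\begin{equation}\label{S}\tag{S}
|D\ell(y)[v]|\le L\|v\|,\qquad |D^2\ell(y)[v,v']|\le L\|v\|\,\|v'\| .
\end{equation}

\item Log-concavity, needed only to obtain the sharp dependence on $L$:
\begin{equation}\label{LC}\tag{LC}
\ell\text{ is concave}.
\end{equation}
\end{itemize}

\begin{proposition}[Smooth queries]\label{prop:queries}
Let $K_g\ge1$. The following hold for every $d$.
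\begin{enumerate}[label=(\alph*)]
\item Let $q(y)=\mathbb P\{y+\omega\in H\}$, where $H$ is any Borel set of positive measure and the log density of $\omega$ satisfies \eqref{S} with constant $K_g$. Then \eqref{S} holds with $L=K_g+K_g^2$. If the density is log-concave and $H$ is convex, then \eqref{LC} holds. Independent standard logistic coordinates qualify, with the $\ell_1$ norm and $K_g=1$.
\item For the exponential mechanism \cite{McT},
\begin{equation}\label{eq:expmech}
q_m(y)=\frac{c_me^{\langle v_m,y\rangle}}{\sum_{m'}c_{m'}e^{\langle v_{m'},y\rangle}},\qquad c_m>0,
\end{equation}
with all $v_m$ of dual norm at most $K_g$, each $q_m$ satisfies \eqref{LC} and \eqref{S} with $L=2K_g+K_g^2$.
\item Let the $\omega_j$ be independent standard logistic. Let $q(y)$ be the probability that the $k<d$ coordinates of $y+\omega$ largest in absolute value form a given set and have given signs. Then \eqref{LC} holds, and \eqref{S} holds in the $\ell_\infty$ norm with $L=13k^2$.
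\end{enumerate}
\end{proposition}

When several queries are combined, their selection probabilities multiply. We give the stacked features the maximum of the individual norms. The constants $L$ then add, and \eqref{LC} is preserved.

\section{Consistency after selection}\label{sec:cons}

The next lemma is a dimension-free counterpart of the consistency lemma of \cite{MT}. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\kappa$ and $a$. Let
\[
\Omega=\Big\{\max_ib_i\le10\kappa\log n,\quad \frac1n\sum_ie^{b_i/(16\kappa)}\le3,\quad \|V-\Var\psi_1\|\le\tfrac12\Big\}.
\]

\begin{lemma}[Consistency]\label{lem:cons}
Assume \eqref{MGF}, \eqref{S} and $\tau:=L/\sqrt n\le c$.
\begin{enumerate}[label=(\alph*)]
\item Under $\F^*$, the law of $S_i$ given any subset of the other observations has a density $p$ with respect to $\F$ that satisfies $|\log p|\le\tau(b+\kappa)$.
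\item $\E q(Y)^2\le e^{CL^2}(\E q(Y))^2$. Hence $\F^*(\mathcal A)\le e^{CL^2}\F^n(\mathcal A)^{1/2}$ for every event $\mathcal A$.
\item $\F^*(\Omega^c)\le Cn^{-4}$.
\end{enumerate}
\end{lemma}

For bounded $L$, part (b) carries both convergence in probability and tightness from $\F^n$ to $\F^*$.

\section{Bootstrap after selection}\label{sec:boot}

\subsection{Validity in arbitrary dimension}

Two more conditions describe the bootstrap and allow for statistics that are only approximately linear. Both refer to the law $\F^n$ before selection.
\begin{itemize}[leftmargin=2.5em]
\item[(B)] The bounded Lipschitz distance between the bootstrap law of $T^*$ and $\mathcal N(0,\Var\psi_1)$ tends to zero in probability, and $\widehat\E e^{u|T^*|}=O_P(1)$ for each $u>0$.
\item[(R)] A statistic $\widehat T$ and a positive random function $\hat r$ satisfy $\widehat T-T\to0$ and $\hat r(t)/r(t)\to1$ in probability for each $t$. The Lipschitz constant of $\log\hat r$ is $O_P(1)$. The actual selection probability $\pi(S)$ satisfies $\E|\pi(S)-q(Y)|=o(\E q(Y))$.
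\end{itemize}
Under \eqref{MGF}, condition (B) holds for the wild bootstrap with Gaussian weights, where $T^*\sim\mathcal N(0,V)$. It also holds for Efron's bootstrap, since the empirical law of the $\psi_i$ has a bounded exponential moment on $\Omega$.

\begin{theorem}[Bootstrap after selection]\label{thm:main}
Consider any sequence of problems satisfying (B), \eqref{MGF} and \eqref{S}, with $\kappa$ and $L$ fixed. Then
\[
\lim_{n\to\infty}\ \sup_{u\in[0,1]}\big|\F^*\{\PP^B\le u\}-u\big|=0 .
\]
Under (R), the same is true when the pivot is computed from $(\widehat T,\hat r)$ and the selective law is defined by $\pi$.
\end{theorem}

Nothing is assumed about $d$, about $\E q(Y)$, or about the convergence of $Y$ or $B$. Since the sequence is arbitrary, the conclusion is uniform over any class on which the assumptions hold uniformly.

\begin{remark}[Asymptotically linear statistics]
In \cite{MT} the dimension is fixed, $q$ is as in Proposition \ref{prop:queries}(a), and the covariance estimate is consistent. The query uses $Y+\rho_n$ for a remainder $\rho_n=o_P(1)$. The conditions on $\widehat T$ and $\hat r$ are then automatic. Since $|\pi-q(Y)|\le q(Y)(e^{L\|\rho_n\|}-1)$, the condition on $\pi$ holds whenever the selection probability is bounded below. By Lemma \ref{lem:cons}(b) and Cauchy--Schwarz, it holds for arbitrarily rare events if $\sup_n\E e^{3L\|\rho_n\|}<\infty$. A remainder condition of this kind is also used in \cite{BGGP}.
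\end{remark}

\subsection{Finite sample bounds}

Let $a=1$, and consider the one-sided pivot
\[
\widehat\E\big[r(T^*)\,\mathbb I\{T^*\le T\}\big]\big/\,\widehat\E\,r(T^*),
\]
which is inverted to obtain equal-tailed confidence intervals. We denote it by $\PP^E$ for Efron's bootstrap and by $\PP^G$ for the wild bootstrap with Gaussian weights. The latter is also the plugin Gaussian pivot with estimated covariance. Put
\[
J=\Big(\E^*\big[D\ell(Y)[\xi_1-\E\xi_1]^4\big]\Big)^{1/2}.
\]

\begin{theorem}[Berry--Esseen bound after selection]\label{thm:rate}
Under \eqref{MGF} and \eqref{S},
\[
\Delta(\PP^G)+\Delta(\PP^E)\le\frac{C(\kappa,L)}{\sqrt n}.
\]
If \eqref{LC} also holds, then
\[
\Delta(\PP^G)\le C(\kappa)\frac{L+J}{\sqrt n},\qquad
\Delta(\PP^G)+\Delta(\PP^E)\le C(\kappa)\frac{L^2}{\sqrt n}.
\]
\end{theorem}

The order $n^{-1/2}$ cannot be improved. For Bernoulli data and constant $q$, both pivots are functions of a binomial count, so they have atoms of that size.

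\section{Multiple views of the data}\label{sec:views}

\subsection{The number of queries}

An analyst takes $K$ views of the data. At view $k$ she chooses, as a function of the earlier outcomes,
\begin{itemize}[leftmargin=*]
\item a feature map $\xi^{(k)}$ into any finite-dimensional normed space, with $\|\xi^{(k)}\|\le1$;
\item finitely many functions $q_{k,m}$ that sum to one, each satisfying \eqref{LC} and \eqref{S} with constant $L_0$.
\end{itemize}
Given the data and the past, she observes $M_k=m$ with probability $q_{k,m}(Y^{(k)})$, where $Y^{(k)}=n^{-1/2}\sum_i\xi^{(k)}(S_i)$. After seeing $M=(M_1,\dots,M_K)$ she chooses any scalar target with $\Var\psi_1\ge1$ and $\E e^{|\psi_1|/\kappa_0}\le2$.

Each outcome $M$ gives a problem as in Section \ref{sec:setup}, with $q=\prod_kq_{k,M_k}$ and $L=KL_0$. Write $\Delta_M$ for the error conditional on $M$.

\begin{theorem}[Multiple views]\label{thm:views}
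Let $\varepsilon=K/\sqrt n\le1$. With $C$ depending only on $\kappa_0$ and $L_0$,
\[
\max_M\big\{\Delta_M(\PP^G)+\Delta_M(\PP^E)\big\}\le\frac{CK^2}{\sqrt n},\qquad
\E\Delta_M(\PP^G)\le C\varepsilon,\qquad
\E\Delta_M(\PP^E)\le C\varepsilon\log\frac2\varepsilon .
\]
\end{theorem}

The expectation is taken outside the absolute value in $\Delta_M$. For $K=o(\sqrt n)$, inference is therefore conditionally valid on a set of outcomes whose probability tends to one.

\begin{theorem}[Sharpness]\label{thm:sharp}
Let $\gamma\in(0,\infty)$, and let $\PP$ be $\PP^G$ or $\PP^E$. The following hold with absolute constants $\kappa_0$ and $L_0$.
\begin{enumerate}[label=(\alph*)]
\item If $K^2/\sqrt n\to\gamma$, there are distributions and analysts with $\liminf\max_M\Delta_M(\PP)>0$.
\item If $K/\sqrt n\to\gamma$, there are distributions and analysts with $\liminf\E\Delta_M(\PP)>0$.
\end{enumerate}
\end{theorem}

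\subsection{A reweighted bootstrap}

The gap between the two thresholds comes from unusual outcomes, in which all the queries tilt the data in the same direction. This tilt can be estimated and removed.

Suppose that each view is an exponential mechanism \eqref{eq:expmech}, with vectors $v_{k,m}$ of dual norm at most $L_0$. Once $M$ is known, run each of the same $K$ mechanisms again, independently, and call the outcomes $M_k'$. Define
\[
\nu(s)=\frac1{\sqrt n}\sum_k\big\langle v_{k,M_k}-v_{k,M'_k},\,\xi^{(k)}(s)\big\rangle,\qquad
\tilde\psi_i=e^{-\nu(S_i)}\big(\chi(S_i)-\theta\big),\qquad
\tilde q=\prod_kq_{k,M'_k}^2 .
\]
Let $\widetilde\PP$ be the pivot $\PP^G$ computed from $\tilde\psi_i$ and $\tilde q$ in place of $\psi_i$ and $q$.

\begin{theorem}[Reweighted bootstrap]\label{thm:reweight}
Fix $\alpha\in(0,1/2)$. Constants depend only on $\kappa_0$, $L_0$ and $\alpha$.
\begin{enumerate}[label=(\alph*)]
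\item $\max_M\Delta_M(\widetilde\PP)\le CK/\sqrt n$. If $K\le c\sqrt n$, the set $\{\theta:\alpha/2\le\widetilde\PP\le1-\alpha/2\}$ has diameter at most $CK\hat s/\sqrt n$, where $\hat s$ is the sample standard deviation of the $\chi(S_i)$.
\item Let $K\ge2\sqrt n\log n$. For $\mathrm{Bernoulli}(\theta)$ data there are such views, and an outcome, with the following property. Any confidence set with asymptotic conditional coverage at least $1-\alpha$ at $\theta=1/4$ and at $\theta=3/4$ contains both values with conditional probability at least $1-2\alpha-o(1)$.
\end{enumerate}
\end{theorem}

Thus shrinking confidence sets that are valid for every outcome exist when $K=o(\sqrt n)$, and need not exist when $K\ge2\sqrt n\log n$.

\subsection{Forward stepwise}

Let $S_i=(X_{i0},X_{i1},\dots,X_{ip})\in[-1,1]^{p+1}$, where $X_{i0}$ is the response. Fix $K<p$. At step $k\le K$, with active set $E_{k-1}$, regress column $0$ and each inactive column $j$ on the active columns. Let $\hat\zeta_{i,kj}$ be the product of the two $i$-th residuals, and let $U_{kj}=n^{-1/2}\sum_i\hat\zeta_{i,kj}$. Randomized forward stepwise \cite{MT} adds noise to these scores, and records the index and sign of the one largest in absolute value. We take the noise to be independent standard logistic. Let $q_0(U)$ be the probability of the observed indices and signs.

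Let $E=E_K$. The target is the population least squares vector $\beta_E$, and no linear model is assumed. Write $\hat\beta_E$ for its sample version and $\widehat Q_E=n^{-1}\sum_iX_{iE}X_{iE}^\top$. Put
\begin{gather*}
\hat\psi_i=\widehat Q_E^{-1}X_{iE}\big(X_{i0}-X_{iE}^\top\hat\beta_E\big),\qquad
\widehat V=\frac1n\sum_i\hat\psi_i\hat\psi_i^\top,\qquad
\widehat B=\frac1n\sum_i\hat\zeta_i\hat\psi_i^\top,\\
\widehat T=\sqrt n(\hat\beta_E-\beta_E),\qquad
\hat r(t)=q_0\big(U+\widehat B\widehat V^{-1}(t-\widehat T)\big).
\end{gather*}
Let $Q_E$ and $\psi_i$ be the population versions of $\widehat Q_E$ and $\hat\psi_i$.

\begin{corollary}[Forward stepwise]\label{cor:fs}
Let $p=p_n$ be arbitrary. Consider any sequence of distributions and outcomes with $Q_E\succeq c_0I$ and $\Var\psi_1\succeq c_0I$, for a fixed $c_0>0$. Conditionally on the outcome, the pivot \eqref{eq:pivot} computed from $\widehat T$, $\hat r$ and $T^*\sim\mathcal N(0,\widehat V)$ converges in law to $\mathrm{Unif}[0,1]$.
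\end{corollary}

\section{Conclusion}

The accuracy of the selective bootstrap is controlled by how much one observation can change the log selection probability. The dimension matters only if it enlarges $\kappa$ or $L$. It does not do so for selection of the largest bounded scores, or for histograms. It does for a general region in $d$ dense coordinates with independent logistic noise, because the relevant norm is then $\ell_1$. Gaussian randomization is outside our assumptions, and we have obtained rates only for scalar means.

\appendix
\begin{center}\textbf{\large SUPPLEMENT}\end{center}

\section{Proofs of Sections \ref{sec:setup} and \ref{sec:cons}}

Throughout, $\Lambda(z)=1/(1+e^{-z})$. Outside the explicit examples we translate $\xi$ and $q$ so that $\E\xi_1=0$. This changes neither $\F^*$ nor the pivots.

\begin{proof}[Proof of Proposition \ref{prop:queries}]
(a) Let $g$ be the density of $\omega$, so that $q(y)=\int_Hg(v-y)\,dv$. Conditionally on $y+\omega\in H$, the derivative $D\ell$ is the mean of $-D\log g(\omega)$. The second derivative is the mean of $D^2\log g(\omega)$ plus the covariance of $D\log g(\omega)$. This gives \eqref{S}. Marginals of log-concave functions are log-concave \cite{Prek}, which gives \eqref{LC}.

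(b) Here $D\ell=v_m-\sum_{m'}q_{m'}v_{m'}$, and $-D^2\ell$ is the covariance of $v_{m'}$ under the weights $q_{m'}$.

(c) Let $E$ be the set and $s_j$ the signs. The region $\{x:s_jx_j\ge|x_l|\text{ for }j\in E,\ l\notin E\}$ is convex, so $\ell$ is concave and $C^2$ by (a). Integrating out $\omega_E$ gives
\[
q(y)=\E f\big(y_E,\mu(y_{-E}+\omega_{-E})\big),\qquad
f(y_E,\mu)=\prod_{j\in E}\Lambda(s_jy_j-\mu),\qquad \mu(x)=\|x\|_\infty .
\]
In the sup norm, $\|Df\|\le2kf$, $\|D^2f\|\le5k^2f$ and $|\partial_\mu f|\le kf$.

First replace $\mu$ by the soft maximum $\beta^{-1}\log\sum_j2\cosh(\beta x_j)$. Its gradient $\sigma$ satisfies $|\sigma_j|\le p_j$ for a probability vector $p$, and its Hessian is $\beta(\operatorname{diag}p-\sigma\sigma^\top)$. The Hessian is diagonally dominant, because
\[
\sum_{l\ne j}|\sigma_j\sigma_l|\le|\sigma_j|(1-|\sigma_j|)\le p_j-\sigma_j^2 .
\]
Hence $\|D^2\mu\|\le2\sum_j\partial_j^2\mu$. Integration by parts in each $\omega_j$, whose density $g$ has $|(\log g)'|\le1$, gives
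\[
\E\Big[f\sum_j\partial_j^2\mu\Big]=-\sum_j\E\big[\sigma_j^2\,\partial_\mu f+f\sigma_j(\log g)'(\omega_j)\big]\le(k+1)\E f .
\]
Therefore $\|Dq\|\le2kq$ and $\|D^2q\|\le(5k^2+2k(k+1))q\le9k^2q$, so $\|D^2\ell\|\le13k^2$. The corresponding bounds on first and second differences of $\ell$ persist as $\beta\to\infty$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cons}]
We take $c\le1/(32\kappa)$.

(a) Changing $S_i$ from $s'$ to $s$ multiplies $q(Y)$ by at most $e^{\tau(b(s)+b(s'))}$. The same bound holds after integrating out other observations, so it holds for $p(s)/p(s')$. Integrating over $s'$ gives
\[
e^{-\tau b(s)}/\E e^{\tau b}\le p(s)\le e^{\tau b(s)}/\E e^{-\tau b}.
\]
By Jensen's inequality, $\E e^{\tau b}\le e^{\tau\kappa}$ and $\E e^{-\tau b}\ge e^{-\tau\kappa}$.

(b) Write $q(Y)/\E q(Y)=\prod_ip_i$, where $p_i$ is the density of $S_i$ given its predecessors. By (a), $\int p_i^2\,d\F=1+\int(p_i-1)^2\,d\F\le1+C\tau^2$. Integrate successively over $S_n,\dots,S_1$. The second claim follows by Cauchy--Schwarz.

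(c) By (a), the conditional expectations of $e^{b_i/(2\kappa)}$ are bounded. A union bound therefore handles $\max_ib_i$. Let $u$ be $e^{b/(16\kappa)}$, a coordinate of $\psi$, or a product of two coordinates. Given its predecessors, $u(S_i)$ has mean within $C\tau$ of $\int u\,d\F$, and has bounded eighth moment. By Burkholder's inequality, the average of the resulting martingale differences has eighth moment at most $Cn^{-4}$. Take $c$ small and apply Markov's inequality.
\end{proof}

\section{Proofs of Section \ref{sec:boot}}

\subsection{Deleting one observation}

Let $x=(T,V,Y,B)$, and let $x_i$ be its value when $(\psi_i,\xi_i)$ is replaced by $(0,0)$. On $\Omega$ the quantities $|\bar\psi|$, $\|\bar\xi\|$ and $\|B\|$ are bounded by a constant, and
\begin{equation}\label{eq:incr}
x-x_i=\big(\psi_i/\sqrt n,\ O(b_i^2/n),\ \xi_i/\sqrt n,\ O(b_i^2/n)\big).
\end{equation}
For a suitable $C_1$ and all $n\ge C$, on $\Omega$ the points $x$ and $x_i$ lie in the open convex set
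\[
\mathcal U=\{x:\|V-\Var\psi_1\|<3/4,\ \|B\|<C_1\},
\]
at a distance bounded below from its boundary.

\begin{lemma}[Deletion]\label{lem:del}
Under the assumptions of Lemma \ref{lem:cons}, let $h$ be measurable with $|h(x)|\le C_hq(Y)$ on $\mathcal U$. Then
\[
\Big|\E^*\Big[\frac1{q(Y)\sqrt n}\sum_i\psi_ih(x_i)\,;\ \Omega\Big]\Big|\le CC_h\,n^{-3/2}.
\]
\end{lemma}

\begin{proof}
Extend $h$ by zero outside $\mathcal U$. Under $\F^n$, the centered variable $\psi_i$ is independent of $x_i$. The expectation without the restriction to $\Omega$ therefore vanishes. Since $|h(x_i)|\le C_hq(Y)e^{\tau b_i}$, the contribution of $\Omega^c$ is at most $C_h\sqrt n\,\E^*[b_1e^{\tau b_1};\Omega^c]$. Apply Cauchy--Schwarz and Lemma \ref{lem:cons}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

It suffices to treat the version with (R). The selective laws defined by $\pi$ and by $q(Y)$ merge in total variation, so we work under \eqref{eq:LR}. We show that every subsequence has a further subsequence along which the pivot converges weakly to the uniform law. Convergence of the distribution functions is then uniform, since the limit is continuous. Constants here may depend on $L$ and on the test functions.

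Pass to a subsequence along which $\Var\psi_1\to\Sigma$. Define
\[
N=Y-B\Sigma^{-1}T,\qquad \varphi_n(t)=\ell(N+B\Sigma^{-1}t)-\ell(N),\quad t\in\R^a .
\]
On $\Omega$, $\varphi_n$ belongs to the set $\mathcal K$ of $C$-Lipschitz functions that vanish at $0$. This set is compact for locally uniform convergence. By Lemma \ref{lem:cons}, $T$ is tight under $\F^*$, and $V\to\Sigma$ and $\bar\psi\to0$ in probability. So we may assume that $(T,\varphi_n)\Rightarrow(T_\infty,\varphi)$.

\emph{Identifying the limit.} Fix $u\in C_c^\infty(\R^a)$, points $t_1,\dots,t_k$, and a bounded function $f$ with two bounded continuous derivatives. Put
\[
h(x)=q(N)\,u(T)\,F(\varphi_n),\qquad F(\varphi)=f(\varphi(t_1),\dots,\varphi(t_k)).
\]
For $x\in\mathcal U$ with $T$ in the support of $u$, we have $q(N)\le Cq(Y)$. By \eqref{S} and the chain rule, $h$ and its first two derivatives are then bounded by $Cq(Y)$, in the norm $|T|+\|V\|+\|Y\|+\|B\|$. The constant does not involve $d$. Taylor's formula and \eqref{eq:incr} give, on $\Omega$,
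\[
\frac1{\sqrt n}\sum_i\psi_ih(x_i)=Th-(V+\bar\psi\bar\psi^\top)\nabla_Th-(B+\bar\xi\bar\psi^\top)^\top\nabla_Yh+O\big(q(Y)/\sqrt n\big).
\]
The operator $\Sigma\nabla_T+B^\top\nabla_Y$ annihilates every function of $(N,B)$. Also $q(N)/q(Y)=e^{-\varphi_n(T)}$. Lemma \ref{lem:del} and weak convergence therefore yield
\[
\E\Big[\big(T_\infty u(T_\infty)-\Sigma\nabla u(T_\infty)\big)e^{-\varphi(T_\infty)}F(\varphi)\Big]=0 .
\]
Let $\mu_\varphi$ be the conditional law of $T_\infty$ given $\varphi$, and let $\phi_\Sigma$ be the $\mathcal N(0,\Sigma)$ density. The functions $F$ determine measures on $\mathcal K$. Letting $u$ range over a countable dense family, we find that almost surely
\[
\int\nabla(u\phi_\Sigma)\,\frac{d\mu_\varphi}{e^{\varphi}\phi_\Sigma}=0\qquad\text{for all }u\in C_c^\infty .
\]
A Radon measure with zero distributional gradient is a multiple of Lebesgue measure. Hence $\mu_\varphi$ has density proportional to $e^\varphi\phi_\Sigma$.

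\emph{Convergence of the pivot.} Since $r(t)=q(N+B\Sigma^{-1}t+o_P(1))$, condition (R) shows that $\log(\hat r/\hat r(0))-\varphi_n\to0$ locally uniformly in probability. By Lemma \ref{lem:cons}(b), the probability statements in (B) and (R) hold under $\F^*$. Along a further subsequence, Skorokhod's representation lets us assume the following almost surely:
\begin{itemize}[leftmargin=*]
\item $\widehat T\to T_\infty$, and $\log(\hat r/\hat r(0))\to\varphi$ locally uniformly with bounded Lipschitz constants;
\item the bootstrap law converges weakly to $\mathcal N(0,\Sigma)$, and each of its exponential moments stays bounded.
\end{itemize}
These moments give uniform integrability, and spheres are null sets for the limit. So the pivot converges to $\mu_\varphi\{t:|t|\ge|T_\infty|\}$. Given $\varphi$, this variable is uniform by the probability integral transform. \qed

\subsection{Estimates along a line}

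In the rest of this section $a=1$, and we rescale so that $\Var\psi_1=1$. Under \eqref{LC}, constants depend only on $\kappa$. Without \eqref{LC} they may also depend on $L$. Define
\[
A(s)=-sT-\tfrac12s^2V+\ell(Y+sB),\qquad I_-=\int_{-\infty}^0e^{A},\qquad I_+=\int_0^\infty e^{A},\qquad R=\log\frac{I_-}{I_+}.
\]
The substitution $t=T+sV$ shows that $\PP^G=\Lambda(R)$. We set $R=-\infty$ when $V=0$. Let $\E_\pm$ denote expectation over $s$ under the density $e^A/I_\pm$ on the corresponding half-line. Put
\[
\varrho_\pm=1+\max(\mp R,0),\qquad e(s)=\|D\ell(Y+sB)-D\ell(Y)\| .
\]

\begin{lemma}[Half-line moments]\label{lem:line}
For $x\in\mathcal U$,
\[
\min(I_-,I_+)\le Cq(Y),\qquad \E_\pm s^4\le C\varrho_\pm^2,\qquad \E_\pm e(s)^2\le CL\varrho_\pm .
\]
Under \eqref{LC}, the maximizer $s_0$ of $A$ satisfies $e(s_0)^2\le2L(1+|R|)$.
\end{lemma}

\begin{proof}
Recall that $1/4<V<7/4$. By symmetry we need only consider $\E_+$.

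Assume \eqref{LC}. Then $A(s)\le A(0)+sA'(0)-s^2/8$. Integrating over a half-line on which $sA'(0)\le0$ gives the first bound.

Let $s_+$ maximize $A$ on $[0,\infty)$. Put $\delta(s)=A(s_+)-A(s)$ and $y_+=Y+s_+B$. The function $y\mapsto\ell(y_+)+D\ell(y_+)[y-y_+]-\ell(y)$ is nonnegative, and its second derivative has norm at most $L$. Taking a steepest descent step from $y$ shows that it is at least $\|D\ell(y)-D\ell(y_+)\|^2/(2L)$. For $s\ge0$ we have $A'(s_+)(s-s_+)\le0$, and so
\begin{equation}\label{eq:breg}
\delta(s)\ge\frac{(s-s_+)^2}8+\frac{\|D\ell(Y+sB)-D\ell(y_+)\|^2}{2L}.
\end{equation}
Using this at $s$ and at $0$ gives $s^2+e(s)^2/L\le C(\delta(s)+\delta(0))$.

Suppose $s_+>0$, and put $v=\delta(0)/s_+$. By concavity, $A(s)\le A(0)+vs$ for $s\le0$, and the reverse inequality holds on $[0,s_+]$. Thus $I_-\le q(Y)/v$ and $I_+\ge q(Y)(e^{\delta(0)}-1)/v$. It follows that
\[
\delta(0)\le\log(1+e^{-R})\le\varrho_+ ,
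\]
which is trivial if $s_+=0$. With \eqref{eq:breg} at $s=0$, this proves the claim about $s_0$.

On $[0,s_+]$ we have $\delta\le\delta(0)$. For $s\ge s_+$ and $u\ge0$, convexity gives $\delta(s+u)\ge\delta(s)+\delta(s_++u)$. Integrating over $u$ shows that $[s,\infty)$ has mass at most $e^{-\delta(s)}$. Hence $\E_+\delta^2\le\delta(0)^2+2$, and the moment bounds follow.

Now drop \eqref{LC}. We have $e(s)\le2L$ and $|A'(s)+T+sV|\le C$. Integrating over a half-line on which $sT\ge0$ gives the first bound. Let $T_-=\max(-T,0)$. Since $A'(s)\le-1$ for $s\ge C(1+T_-)$, we have $\E_+s^4\le C(1+T_-)^4$. If $T<0$, then $I_-\le Cq(Y)$, while integration over $[T_-/V,T_-/V+1]$ gives $I_+\ge cq(Y)e^{T_-^2/4-CT_-}$. Thus $T_-^2\le C\varrho_+$.
\end{proof}

Assume $L\le\sqrt n$. Say that a direction $\dot x=(\dot T,\dot V,\dot Y,\dot B)$ has \emph{size} $\beta$ if
\[
|\dot T|+\|\dot Y\|\le\beta/\sqrt n,\qquad |\dot V|+\|\dot B\|\le\beta/n .
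\]
Dots denote derivatives in this direction. Direct differentiation gives
\[
\dot A(s)=-s\dot T-\tfrac12s^2\dot V+D\ell(Y+sB)[\dot Y+s\dot B],\qquad |\ddot A(s)|\le L\beta^2(1+|s|)^2/n .
\]
In particular, $|\dot A(s)-D\ell(Y)[\dot Y]|\le C\beta(1+s^2+e(s))/\sqrt n$. We have $\dot I_\pm=I_\pm\E_\pm\dot A$ and $\ddot I_\pm=I_\pm\E_\pm(\dot A^2+\ddot A)$, so Lemma \ref{lem:line} yields
\begin{align}
\big|\dot I_\pm/I_\pm-D\ell(Y)[\dot Y]\big|&\le C\beta\varrho_\pm\sqrt{L/n},\label{eq:d1}\\
|\ddot I_\pm|/I_\pm&\le C\big(D\ell(Y)[\dot Y]^2+\beta^2\varrho_\pm^2L/n\big),\label{eq:d2}\\
|\dot I_\pm|/I_\pm&\le C\beta\varrho_\pm L/n\qquad\text{if }\dot T=0\text{ and }\dot Y=0.\label{eq:d3}
\end{align}
The term $D\ell(Y)[\dot Y]$ cancels in $\dot R$, so $|\dot R|\le C\beta(1+|R|)\sqrt{L/n}$. Consider a segment in $\mathcal U$ whose increment has size $\beta\le C\log^2n$. For $n\ge C$, the quantity $1+|R|$ varies along it by at most a factor of $2$, and
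\begin{equation}\label{eq:osc}
\max R-\min R\le C\beta(1+|R|)\sqrt{L/n},
\end{equation}
where the right side may be evaluated at any point of the segment.

\subsection{Proof of Theorem \ref{thm:rate} for Gaussian weights}

Put $\varepsilon=(L+J)/\sqrt n$ and $\Delta=\Delta(\PP^G)=\sup_z|\F^*\{R\le z\}-\Lambda(z)|$. We prove that $\Delta\le C\varepsilon$. This gives all the claims about $\PP^G$: if $L\le c\sqrt n$ then $J\le CL^2$ by Lemma \ref{lem:cons}(a), and otherwise the claims are trivial.

Let $C_*\ge1$ be a constant to be chosen. The constants $C$ below do not depend on it. We may assume that $\varepsilon$ is small. Then $n$ is large, $\tau=L/\sqrt n$ is small, and $C_*\varepsilon(1+\log(1/\varepsilon))^2\le1$.

\emph{Step 1: a Stein equation.} Fix $|z|\le\log(1/\varepsilon)$, and put $\eta=C_*\varepsilon(1+|z|)^2\le1$. Let $\mathcal J$ be $[z,z+\eta]$ or $[z-\eta,z]$. Define
\[
h=\frac1\eta\int_{\mathcal J}\min\{(1-\Lambda(v))I_-,\ \Lambda(v)I_+\}\,dv=\alpha_-(R)I_-+\alpha_+(R)I_+,
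\]
where
\[
\alpha_-(R)=\frac1\eta\int_{\mathcal J}(1-\Lambda(v))\,\mathbb I\{R\le v\}\,dv,\qquad
\alpha_+(R)=\frac1\eta\int_{\mathcal J}\Lambda(v)\,\mathbb I\{R>v\}\,dv .
\]
By Lemma \ref{lem:line}, $0\le h\le Cq(Y)$ on $\mathcal U$. Since $\alpha_-'I_-+\alpha_+'I_+=0$, along any segment $\dot h$ is Lipschitz and
\begin{equation}\label{eq:hder}
\dot h=\alpha_-\dot I_-+\alpha_+\dot I_+,\qquad
\ddot h=\alpha_-\ddot I_-+\alpha_+\ddot I_+-\frac{\mathbb I\{R\in\mathcal J\}}\eta\,\frac{I_-I_+}{I_-+I_+}\,\dot R^2\quad\text{a.e.}
\end{equation}
Let $\partial$ be the derivative in the direction $(V,0,B,0)$. Then $(\partial-T)e^{A(s)}=\frac d{ds}e^{A(s)}$, so $(\partial-T)I_\mp=\pm q(Y)$. Hence
\begin{equation}\label{eq:stein}
\partial h-Th=q(Y)f(R),\qquad f(R)=\frac1\eta\int_{\mathcal J}\big(\mathbb I\{R\le v\}-\Lambda(v)\big)\,dv .
\end{equation}
Put $m=1+\min(|R|,|z|)$. Note that $\varrho_\pm\le2m$ whenever $\alpha_\pm(R)\ne0$.

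\emph{Step 2: the Taylor expansion.} Work on $\Omega$, and set
\[
g_i=D\ell(Y)[\xi_i],\qquad \Gamma^2=\frac1n\sum_ig_i^2 .
\]
By \eqref{eq:incr}, $x-x_i$ has size $Cb_i^2$. By \eqref{eq:d3} and \eqref{eq:hder},
\[
\frac1{\sqrt n}\sum_i\psi_iDh(x)[x-x_i]=\partial h+\frac T{\sqrt n}Dh(x)[(\bar\psi,0,\bar\xi,0)]+O\Big(\frac{q(Y)Lm}{\sqrt n}\Big).
\]
Cauchy--Schwarz gives $|D\ell(Y)[\bar\xi]|\le\Gamma$ and $|D\ell(Y)[B]|\le\Gamma\sqrt V$. By \eqref{eq:d1} with $\beta=C\sqrt n$, both $|\partial h|$ and $|Dh(x)[(\bar\psi,0,\bar\xi,0)]|$ are at most $Ch\cdot(\Gamma+m\sqrt L)$. Equation \eqref{eq:stein} then gives $|T|h\le Cq(Y)(\Gamma+m\sqrt L)$. So the middle term above is at most $Cq(Y)(\Gamma^2+Lm^2)/\sqrt n$ in absolute value.

For the second order remainder, consider the segment from $x$ to $x_i$. Along it, $q$ is at most $q(Y)e^{\tau b_i}$, the quantity $m$ changes by at most a factor of $2$, and $|D\ell[\xi_i]|\le|g_i|+b_i^2$. Let $\mathcal E_i$ be the event that $R$ takes a value in $\mathcal J$ on this segment, and put $w_i=b_i^5e^{\tau b_i}$. Combining Taylor's formula with \eqref{eq:d2}, \eqref{eq:hder} and \eqref{eq:stein}, we obtain
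\begin{equation}\label{eq:key}
\Big|f(R)+\frac1{q(Y)\sqrt n}\sum_i\psi_ih(x_i)\Big|\le\frac C{n^{3/2}}\sum_iw_i\Big(g_i^2+Lm^2+\frac{L(1+|z|)^2}\eta\,\mathbb I_{\mathcal E_i}\Big).
\end{equation}

\emph{Step 3: expectations.} The law $\F^*$ is exchangeable. By Cauchy--Schwarz and Lemma \ref{lem:cons}(a), $\E^*[w_1g_1^2]\le CJ$. On $\Omega$ we have $n^{-1}\sum_iw_i\le C$. Since $\F^*\{|R|>v\}\le2e^{-v}+2\Delta$,
\[
\E^*m^2\le C+2\Delta(1+|z|)^2 .
\]

For the last term of \eqref{eq:key}, let $S_1'$ be a conditionally independent copy of $S_1$ given $S_2,\dots,S_n$ under $\F^*$. Primes refer to the sample $S'=(S_1',S_2,\dots,S_n)$, which also has law $\F^*$. By Lemma \ref{lem:cons}(a), there is a constant $C_2$ such that $b_1'\le C_2$ with probability at least $1/2$ given $S$.

On $\mathcal E_1\cap\Omega\cap\{b_1'\le C_2\}$, apply \eqref{eq:osc} to the segments from $x$ to $x_1$ and from $x_1$ to $x'$. This gives
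\[
|R'-z|\le\eta+Cb_1^2(1+|z|)\sqrt{L/n}\le\min(2,\ Cb_1^2\eta).
\]
Here we used $b_1\le10\kappa\log n$, $|z|\le\log n$ and $\sqrt{L/n}\le\min(\varepsilon,n^{-1/4})$. For $v\le2$ we have $\F^*\{|R-z|\le v\}\le2\Delta+Cve^{-|z|}$. Given $S'$, the density of $S_1$ with respect to $\F$ is at most $e^{\tau(b+\kappa)}$. Therefore
\[
\E^*[w_1;\mathcal E_1\cap\Omega]\le2\int b^5e^{\tau(2b+\kappa)}\big(2\Delta+Cb^2\eta e^{-|z|}\big)\,d\F\le C\big(\Delta+\eta e^{-|z|}\big).
\]
Take expectations in \eqref{eq:key}, and use Lemma \ref{lem:del}, $|f|\le1$ and $\varepsilon(1+|z|)^2\le1/C_*$. We get
\[
|\E^*f(R)|\le C\varepsilon+C\varepsilon(1+|z|)^2\Delta+\frac C{C_*}\big(\Delta+\eta e^{-|z|}\big)\le C\varepsilon+\frac{C\Delta}{C_*}.
\]

\emph{Step 4: removing the smoothing.} The two choices of $\mathcal J$ bound $\mathbb I\{R\le z\}-\Lambda(z)$ from above and from below by $f(R)$, up to an error $C\eta e^{-|z|}\le CC_*\varepsilon$. By monotonicity, the range $|z|>\log(1/\varepsilon)$ adds at most $\varepsilon$. Thus $\Delta\le CC_*\varepsilon+C\Delta/C_*$. Choosing $C_*=2C$ gives $\Delta\le4C^2\varepsilon$. \qed

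\subsection{Proof of Theorem \ref{thm:rate} for Efron's bootstrap}

The claims about $\PP^E$ follow from those about $\PP^G$, Lemma \ref{lem:cons}(c) and the next lemma.

\begin{lemma}[Comparison of the two bootstraps]\label{lem:efron}
On $\Omega$, $|\PP^E-\PP^G|\le C(\kappa,L)/\sqrt n$. Under \eqref{LC},
\[
|\PP^E-\PP^G|\le\frac{C(\kappa)}{\sqrt n}\min\big\{L^2,\ \Gamma^2+L(1+|R|)\big\}\quad\text{on }\Omega.
\]
\end{lemma}

\begin{proof}
We may assume that $n$ is large. For $\lambda^2\le c\sqrt n$, tilt the law of Efron's $T^*$ by $e^{\lambda T^*}$. On $\Omega$ the empirical law of $\psi_i-\bar\psi$ has a bounded exponential moment. The tilted $T^*$ is therefore a normalized sum of i.i.d.\ variables with bounded third moments. Its mean and variance are
\[
\mu_\lambda=\lambda V+O(\lambda^2/\sqrt n),\qquad v_\lambda=V+O(|\lambda|/\sqrt n).
\]
By the classical Berry--Esseen theorem, its law is within $C/\sqrt n$ of $\mathcal N(\mu_\lambda,v_\lambda)$ in Kolmogorov distance. The mean value theorem bounds the difference between that normal density and the density of $\mathcal N(\lambda V,V)$. Let $\rho:\R\to[0,1]$ have total variation at most $2$. Its expectations under the tilted law and under $\mathcal N(\lambda V,V)$ then differ by at most
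\begin{equation}\label{eq:tiltBE}
\frac C{\sqrt n}+\frac{C(1+\lambda^2)}{\sqrt n}\int\rho(t)\,e^{-(t-\lambda V)^2/(8V)}\,dt .
\end{equation}

For the first claim, normalize so that $r(0)=1$. Take $\lambda=\pm CL$, larger in absolute value than the Lipschitz constant of $\log r$. On the half-line $\lambda t\ge0$, the function $r(t)e^{-\lambda t}$ is monotone with values in $[0,1]$. Also $\widehat\E e^{\lambda T^*}=e^{\lambda^2V/2}(1+O(n^{-1/2}))$. Apply \eqref{eq:tiltBE} on each half-line. The numerators of the two pivots then differ by at most $C(\kappa,L)/\sqrt n$, and so do the denominators. The Gaussian denominator is at least $c(\kappa,L)$, which proves the claim.

Under \eqref{LC}, let $t_0=T+s_0V$ be the maximizer of $r(t)e^{-t^2/(2V)}$, and take
\[
\lambda=t_0/V=(\log r)'(t_0)=D\ell(Y+s_0B)[B]/V .
\]
Then $|\lambda|\le CL$. By Lemma \ref{lem:line}, also $\lambda^2\le C(\Gamma^2+L(1+|R|))$. It remains to prove the bound $C(\sqrt L+\lambda^2)/\sqrt n$, and for this we may assume $\lambda^2\le c\sqrt n$.

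The function $\rho(t)=r(t)e^{-\lambda(t-t_0)}/r(t_0)$ is unimodal, with maximum $1$ at $t_0$. By \eqref{S} it is at least $e^{-CL(t-t_0)^2}$. Its expectation $\bar\rho$ under $\mathcal N(t_0,V)$ is therefore at least $c/\sqrt L$. Since $\rho(t_0+2u)\le\rho(t_0+u)$, the integral in \eqref{eq:tiltBE} is at most $C\bar\rho$. Each pivot is the ratio of the tilted expectations of $\rho\,\mathbb I_{(-\infty,T]}$ and $\rho$. By \eqref{eq:tiltBE}, the numerators and the denominators differ by at most $C\bar\rho(\sqrt L+\lambda^2)/\sqrt n$. Dividing by $\bar\rho$ completes the proof.
\end{proof}

\section{Proofs of Section \ref{sec:views}}

\begin{proof}[Proof of Theorem \ref{thm:views}]
We may assume that $\varepsilon$ is small. For every $M$, \eqref{MGF} holds with $\kappa$ depending only on $\kappa_0$. The first bound is then Theorem \ref{thm:rate} with $L=KL_0$.

Differentiating $\sum_mq_{k,m}=1$ gives $\sum_mq_{k,m}D\log q_{k,m}=0$. Conditionally on the whole sample,
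\[
g_i=\sum_{k=1}^KD\log q_{k,M_k}(Y^{(k)})\Big[\xi^{(k)}(S_i)-\int\xi^{(k)}\,d\F\Big]
\]
is therefore a sum of martingale differences bounded by $2L_0$. Azuma's inequality gives $\E e^{g_i^2/(CK)}\le2$ under the joint law of $(S,M)$. Hence $\E J\le(\E g_1^4)^{1/2}\le CK$, and the second bound follows from Theorem \ref{thm:rate}.

By Jensen's inequality, $\E e^{\Gamma^2/(CK)}\le2$. Together with the second bound and Lemma \ref{lem:cons}(c), this shows that the event
\[
\Omega\cap\{\Gamma^2\le CK\log(2/\varepsilon)\}\cap\{|R|\le\log(2/\varepsilon)\}
\]
has probability at least $1-C\varepsilon$. On this event, Lemma \ref{lem:efron} gives $|\PP^E-\PP^G|\le C\varepsilon\log(2/\varepsilon)$. The third bound follows on conditioning on $M$ and averaging.
\end{proof}

Both parts of Theorem \ref{thm:sharp} use one calculation. From now on $Z$ is standard normal, with distribution function $\Phi$ and density $\phi$.

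\begin{lemma}[Bias under a product tilt]\label{lem:tilt}
Let $\psi$ and $\zeta$ be centered under $\F$, with $\Var\psi=1$, $|\psi|\le C$ and $\E e^{|\zeta|}\le C$. Let $\tau>0$, and suppose that
\[
\sqrt n\,\tau^2\to\gamma'\in(0,\infty),\qquad \E\psi\zeta^2\to m_1,\qquad (\E\psi\zeta)^2\,\E\psi^3\to m_2 .
\]
Suppose that $\F^*$ merges in total variation with the $n$-fold product of the law proportional to $e^{\tau\zeta}d\F$. Define $\lambda$ by $\lambda V=\sqrt n\,\tau(\overline{\psi\zeta}-\bar\psi\bar\zeta)$. Suppose that, with probability tending to one, $r(t)\propto e^{\lambda t}\rho(t)$, where $0\le\rho\le1$ and $\rho\to1$ uniformly for bounded $t-T$. Then
\[
\PP^G\Rightarrow\Phi(Z-\gamma'm_1/2),\qquad \PP^E\Rightarrow\Phi\big(Z-\gamma'(m_1+m_2)/2\big).
\]
\end{lemma}

\begin{proof}
Work under the product law. There $V\to1$, and $\bar\psi$ and $\bar\zeta$ are $O_P(\tau)$. Thus
\[
T-\lambda V=n^{-1/2}\sum_i\psi_i(1-\tau\zeta_i)+o_P(1).
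\]
Since $\int\psi(1-\tau\zeta)e^{\tau\zeta}d\F=-\frac12\tau^2\E\psi\zeta^2+O(\tau^3)$, Lyapunov's theorem gives $T-\lambda V\Rightarrow Z-\gamma'm_1/2$.

After tilting by $e^{\lambda t}$, the Gaussian bootstrap law is $\mathcal N(\lambda V,V)$. We have $\lambda=\sqrt n\,\tau(\E\psi\zeta+o_P(1))$. The tilted Efron law is therefore asymptotically normal, with variance $1+o_P(1)$ and mean
\[
\lambda V+\frac{\lambda^2}{2\sqrt n}\,\E\psi^3+o_P(1)=\lambda V+\gamma'm_2/2+o_P(1).
\]
Both tilted laws are tight around $T$, so the factor $\rho$ has no effect in the limit.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
(a) Let $S_i\sim\mathrm{Bernoulli}(1/4)$ and $Y=n^{-1/2}\sum_iS_i$. Each view reports whether $Y+\omega_k>n$, with $\omega_k$ standard logistic. If every answer is yes, then
\begin{equation}\label{eq:yes}
q(y)=\Lambda(y-n)^K=e^{K(y-n)}(1+e^{y-n})^{-K}.
\end{equation}
The last factor is at most one, and it tends to one uniformly for $y\le n/2$. Lemma \ref{lem:tilt} applies with $\tau=K/\sqrt n$, $\zeta=S-1/4$ and $\psi=\zeta/\sqrt{\Var\zeta}$. Both $m_1$ and $m_2$ are positive, so neither limit is uniform.

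(b) Use the histogram of Section \ref{sec:simple}, with $\F$ uniform, $d=2n^3$ and the $\ell_1$ norm. View $k$ reports all the signs $M_{kj}$ of $Y_j+\omega_{kj}$, with independent standard logistic noise. Put $W(j)=K^{-1/2}\sum_kM_{kj}$. Then
\[
q(y)=\prod_{k,j}\Lambda(M_{kj}y_j)\ \propto\ \exp\Big(\frac{\sqrt K}2\sum_jW(j)y_j\Big)\prod_j\cosh(y_j/2)^{-K}.
\]
The target function is $\cos W$, standardized under $\F$. If its variance is below $1/10$, the analyst uses $(-1)^j$ instead.

The sample has no ties with probability tending to one. Given such a sample, the $W(j)$ on the $d-n$ empty cells are independent normalized Rademacher sums. On the $n$ occupied cells they have bounded exponential moments of every order, because $K/n\to0$. Hence $d^{-1}\sum_ju(W(j))\to\E u(Z)$ in probability, for each continuous $u$ of at most exponential growth.

There is thus a set of outcomes, of probability tending to one, on which finitely many such limits hold uniformly and the conditional probability of a tie tends to zero. Fix any sequence of outcomes in this set. Since $\Var\cos Z>1/10$, the target function is eventually $\cos W$.

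Take $\zeta=W-\int W\,d\F$ and $\tau=\frac12\sqrt{K/n}$. The product of hyperbolic cosines is the same for all samples without ties. So, conditionally on having no ties, $\F^*$ equals the product tilt. Under that tilt, a tie has probability at most $Cn^2/d\to0$. The two laws therefore merge in total variation.

Without ties, $B$ equals $(\psi_i-\bar\psi)/n$ on cell $S_i$ and vanishes elsewhere. With $s=(t-T)/V$, we get $r(t)\propto e^{\lambda t}\rho(t)$, where
\[
\rho(t)=\prod_i\bigg(\frac{\cosh\frac12\big(n^{-1/2}+s(\psi_i-\bar\psi)/n\big)}{\cosh\frac12n^{-1/2}}\bigg)^{-K}.
\]
The increments $\psi_i-\bar\psi$ sum to zero, and the second derivative of $\log\cosh(y/2)$ lies in $[0,1/4]$. Thus $e^{-Ks^2V/(8n)}\le\rho(t)\le1$.

Lemma \ref{lem:tilt} now applies with $\gamma'=\gamma/4$. We have $m_2=0$, since $\E Z\cos Z=0$. We have $m_1\ne0$, since $\operatorname{Cov}(\cos Z,Z^2)=-e^{-1/2}$. So on this set of outcomes $\Delta_M$ tends to a positive constant for both pivots.
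\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:reweight}]
(a) We may assume $K\le\sqrt n$, so that $|\nu|\le2L_0$. By \eqref{eq:expmech}, the density of the sample given $(M,M')$ is proportional to
\[
\prod_kq_{k,M_k}(Y^{(k)})\,q_{k,M'_k}(Y^{(k)})\ \propto\ \tilde q(Y)\prod_ie^{\nu(S_i)} .
\]
This is the selective law for $\tilde q$ and the base distribution $d\widetilde\F\propto e^\nu d\F$. Under $\widetilde\F$, the variable $\tilde\psi_1$ is centered, and a constant multiple of it satisfies \eqref{MGF}. The function $\tilde\ell=\log\tilde q$ satisfies \eqref{LC} and \eqref{S} with $L\le CK$. By Theorem \ref{thm:rate}, the error given $(M,M')$ is at most $C(K+\tilde J)/\sqrt n$. By Jensen's inequality and $d\widetilde\F\le C\,d\F$,
\[
\tilde J^2\le C\,\E\Big[D\tilde\ell(Y)[\xi_1]^4+\int D\tilde\ell(Y)[\xi(s)]^4\,d\F(s)\ \Big|\ M,M'\Big].
\]
Given $(S,M)$ and any $v$ with $\|v\|\le1$, the quantity $D\tilde\ell(Y)[v]$ is a sum of $K$ independent, centered, bounded variables. Hence $\E[\tilde J\mid M]\le CK$ for every $M$. Averaging over $M'$ proves the error bound.

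Now compute $T$, $V$ and $B$ from the $\tilde\psi_i$ at an arbitrary value of $\theta$. Since $\|B\|\le\sqrt V$, the function $\log r$ is $CK/\sqrt V$-Lipschitz. Comparing likelihood ratios with two shifted normal laws gives $|\Phi^{-1}(\widetilde\PP)-T/\sqrt V|\le CK$. So $|T|\le CK\sqrt V$ on the confidence set.

Let $\hat\theta$ be the mean of the $\chi(S_i)$ with weights $e^{-\nu(S_i)}$. Then $|T|\ge c\sqrt n\,|\theta-\hat\theta|$ and $\sqrt V\le C(\hat s+|\theta-\hat\theta|)$. When $K/\sqrt n$ is small, these inequalities give $|\theta-\hat\theta|\le CK\hat s/\sqrt n$.

(b) Use the views and the outcome in \eqref{eq:yes}. Each view has the form \eqref{eq:expmech}. Changing one observation from $0$ to $1$ increases $\log q(Y)$ by at least $(2-o(1))\log n$. For both values of $\theta$, the conditional probability that some $S_i$ is $0$ is therefore at most $3n^{-1+o(1)}$. The two selective laws merge in total variation, and a union bound finishes the proof.
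\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:fs}]
Constants here depend on $K$ and $c_0$. Let $\xi_i$ list all the products $X_{ij}X_{il}$, and use the sup norm. The $\xi_i$ and $\psi_i$ are bounded, so \eqref{MGF} holds after rescaling the target.

We have $U=\sqrt n\,\Xi(\bar\xi)$, where each coordinate of $\Xi$ is a Schur complement. It is one of $K$ fixed rational functions, applied to at most $(K+1)^2$ coordinates of $\bar\xi$. Multiply these rational functions by smooth cutoffs, compactly supported within their domains. Choose the cutoffs to equal one near every point whose entries lie in $[-1,1]$ and whose Gram matrix is at least $c_0I/2$. The modified $\Xi$ and its first two derivatives are bounded in the sup norm, independently of $p$. By Proposition \ref{prop:queries}(c), the function
\[
q(y)=q_0\big(\sqrt n\,\Xi(y/\sqrt n)\big)
\]
satisfies \eqref{S} with $L\le C$.

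We check (R). The actual selection probability $\pi=q_0(U)$ equals $q(Y)$ whenever $\widehat Q_E\succeq c_0I/2$. By Hoeffding's inequality, this fails with probability at most $Ce^{-cn}$. The actual and the modified scores both have sup norm at most $C\sqrt n$, so $\pi$ and $q(Y)$ both lie between $q_0(0)e^{-C\sqrt n}$ and $q_0(0)e^{C\sqrt n}$. Hence $\E|\pi-q(Y)|=o(\E q(Y))$.

Least squares theory in the fixed dimension $K$ gives $\widehat T-T=o_P(1)$ and $\max_i|\hat\psi_i-(\psi_i-\bar\psi)|=o_P(1)$. In particular $\widehat V-V=o_P(1)$, and (B) holds. Differentiating the Schur complements gives $\hat\zeta_i=D\Xi(\bar\xi)[\xi_i]$ whenever $\widehat Q_E\succeq c_0I/2$. Thus $\widehat B=D\Xi(\bar\xi)B+o_P(1)$ in the sup norm. By Taylor's formula, the arguments of $q_0$ in $r(t)$ and in $\hat r(t)$ differ by $o_P(1)$ in the sup norm. So $\hat r(t)/r(t)\to1$, and the Lipschitz constant of $\log\hat r$ is $O_P(1)$. Theorem \ref{thm:main} applies.
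\end{proof}

\section{Proofs of Section \ref{sec:simple}}

\begin{proof}[Proof of Proposition \ref{prop:hist}]
(a) The features are standard basis vectors, which have $\ell_1$ norm one. Apply Proposition \ref{prop:queries}(a) and Theorem \ref{thm:main}.

(b) Take $\F$ uniform, $d=2n^3$, $\chi(j)=(-1)^j$ and $H=[n^{-1/2}-d^{-2},\,n^{-1/2}+d^{-2}]^d$. Uniformly in $y$,
\[
q(y)\propto\exp\Big(-\sum_j|y_j-n^{-1/2}|+O(1/d)\Big).
\]
Over all possible samples, $\sum_j|Y_j-n^{-1/2}|$ is smallest exactly when there are no ties. That event has probability tending to one, so $\F^*$ and $\F^n$ merge in total variation. In particular $T\Rightarrow Z$.

Without ties, $r(t)\propto\exp(-|t-T|\,\|B\|_1/V+O(1/d))$, and $\|B\|_1/V\to1$. Therefore $1-\PP^B\Rightarrow\Psi(Z)$, where
\[
\Psi(z)=\frac{\int_{|t|<|z|}e^{-|t-z|}\phi(t)\,dt}{\int e^{-|t-z|}\phi(t)\,dt}.
\]
Since $e^{-|z|-|t|}\le e^{-|t-z|}\le e^{-|z|+|t|}$, the function $\Psi$ is bounded away from zero outside each neighborhood of the origin. As $z\to0$, we have $\Psi(z)\sim2|z|\phi(0)/\E e^{-|Z|}$. So $\mathbb P\{\Psi(Z)\le u\}\sim u\,\E e^{-|Z|}$ as $u\to0$. Since $\E e^{-|Z|}<1$, the limit is not uniform.
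\end{proof}

\begin{thebibliography}{99}\small
\bibitem{BGGP} S. Bakshi, L. Gao, Z. Gao and S. Panigrahi (2026). Flexible inference for winners with conditional validity. arXiv:2607.18545.
\bibitem{BP} S. Bakshi and S. Panigrahi (2025). Classification trees with valid inference via the exponential mechanism. arXiv:2511.15068.
\bibitem{Bolt} E. Bolthausen (1984). An estimate of the remainder in a combinatorial central limit theorem. \emph{Z. Wahrsch. Verw. Gebiete} 66.
\bibitem{BE} O. Bousquet and A. Elisseeff (2002). Stability and generalization. \emph{J. Mach. Learn. Res.} 2.
\bibitem{DFH} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold and A. Roth (2015). Preserving statistical validity in adaptive data analysis. \emph{Proc. STOC}.
\bibitem{DRV} C. Dwork, G. Rothblum and S. Vadhan (2010). Boosting and differential privacy. \emph{Proc. FOCS}.
\bibitem{FST} W. Fithian, D. Sun and J. Taylor (2014). Optimal inference after model selection. arXiv:1410.2597.
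\bibitem{Hoef} W. Hoeffding (1977). Some incomplete and boundedly complete families of distributions. \emph{Ann. Statist.} 5.
\bibitem{LSST} J. Lee, D. Sun, Y. Sun and J. Taylor (2016). Exact post-selection inference, with application to the lasso. \emph{Ann. Statist.} 44.
\bibitem{MT} J. Markovic and J. Taylor (2016). Bootstrap inference after using multiple queries for model selection. arXiv:1612.07811.
\bibitem{McT} F. McSherry and K. Talwar (2007). Mechanism design via differential privacy. \emph{Proc. FOCS}.
\bibitem{Pan} S. Panigrahi (2023). Carving model-free inference. \emph{Ann. Statist.} 51.
\bibitem{PPW} R. Perry, S. Panigrahi and D. Witten (2026). Post-selection inference for penalized M-estimators via score thinning. arXiv:2601.13514.
\bibitem{Prek} A. Pr\'ekopa (1973). On logarithmic concave measures and functions. \emph{Acta Sci. Math. (Szeged)} 34.
\bibitem{Stein} C. Stein (1972). A bound for the error in the normal approximation to the distribution of a sum of dependent random variables. \emph{Proc. Sixth Berkeley Symp.} 2.
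\bibitem{TT17} X. Tian and J. Taylor (2017). Asymptotics of selective inference. \emph{Scand. J. Stat.} 44.
\bibitem{TT18} X. Tian and J. Taylor (2018). Selective inference with a randomized response. \emph{Ann. Statist.} 46.
\bibitem{TRTW} R. J. Tibshirani, A. Rinaldo, R. Tibshirani and L. Wasserman (2018). Uniform asymptotic inference and the bootstrap after model selection. \emph{Ann. Statist.} 46.
\bibitem{ZJ} T. Zrnic and M. Jordan (2023). Post-selection inference via algorithmic stability. \emph{Ann. Statist.} 51.
\end{thebibliography}

\end{document}
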